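# Optimal duality bounds and the third-order gap between smooth relative entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula, Lami and Datta bounded the hypothesis testing relative entropy $D_H^{1-\varepsilon}$ from below by the smooth max-relative entropy $D_{\max}^{\sqrt\varepsilon}$ plus $\log\frac1\varepsilon$. We strengthen this bound whenever the smooth max-relative entropy is positive. For finite-dimensional systems, for both trace and purified distance, and for every smoothing radius $\delta\in[\sqrt\varepsilon,1)$, we find the optimal correction and the exact set of finite values that the two quantities can take jointly. In trace distance the gain is unbounded as $\varepsilon\to1$, and it rests on an optimal form of the Datta–Renner lemma. We then expand the purified-distance smooth max-relative entropy of $n$ copies up to a bounded remainder, for states with finite relative entropy and positive relative entropy variance. The third-order term is $-\frac12\log n$ if the states do not commute, and it is absent if they do. With the known expansion of $D_H$, this shows that the two divergences differ by $\log n+O(1)$ in the first case and by $\frac12\log n+O(1)$ in the second.

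## I. Introduction

One-shot quantum information theory is largely written in terms of two divergences. The hypothesis testing relative entropy $D_H^\varepsilon$ describes coding and distillation [4], while the smooth max-relative entropy $D_{\max}^\varepsilon$ [2, 3] describes simulation and dilution. Inequalities between them carry results from one class of tasks to the other.

Such inequalities go back to Tomamichel and Hayashi [5] and were sharpened in, among other works, [6]. The strongest version that we know is the main theorem of Regula, Lami and Datta [1, Theorem 12]. For $0<\mu\le\varepsilon<1$, with smoothing in trace distance ($T$) or purified distance ($P$), it reads

$$D_{\max}^{\sqrt\varepsilon,T}+\log\frac1\varepsilon\le D_H^{1-\varepsilon}\le D_{\max}^{\varepsilon-\mu,T}+\log\frac1\mu, \tag{1}$$

$$D_{\max}^{\sqrt\varepsilon,P}+\log\frac1\varepsilon\le D_H^{1-\varepsilon}\le D_{\max}^{\sqrt{\varepsilon-\mu},P}+\log\frac{F_2(1-\varepsilon,\varepsilon-\mu)}{\mu^2}. \tag{2}$$

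Here $F_2(p,q)=\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^2$, and the smoothing may be normalised or subnormalised. Later work developed measured smooth entropies [9] and found optimal constants in their comparison with Rényi divergences [10].

Two questions remain. First, the tightness of the lower bounds in (1) and (2) is shown in [1] by taking two equal states. This does not settle whether the correction is right for states that are far apart. Second, on $n$ copies the two sides of (2) leave a window of width $\log n$. The logarithmic term of $D_H$ is now known [11, 12, 13], but this window prevents its transfer to $D_{\max}$. We answer the first question for both distances and the second for the purified distance.

## II. Summary of main results

Our main one-shot result is Theorem 3. At radius $\sqrt\varepsilon$ it states that

$$D_{\max}^{\sqrt\varepsilon,T}+\log\frac1{\varepsilon(1-\sqrt\varepsilon)}\le D_H^{1-\varepsilon}, \tag{3}$$

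$$D_{\max}^{\sqrt\varepsilon,P}+\log\frac{1}{\bar\varepsilon(1-\bar\varepsilon)}\le D_H^{1-\varepsilon},\qquad \bar\varepsilon=\min\{\varepsilon,\tfrac12\}. \tag{4}$$

These bounds always hold for subnormalised smoothing. For normalised smoothing they hold whenever the smooth max-relative entropy is non-zero. The theorem covers all radii $\delta\in[\sqrt\varepsilon,1)$, and its bounds are attained at *every* positive value of the smooth max-relative entropy. For smaller radii no finite correction exists [1].

The tool behind (3) is Theorem 1. If a state satisfies $\rho\le A+Q$, with $A,Q\ge0$ and $\operatorname{Tr}Q\le\varepsilon$, then some subnormalised state within generalised trace distance $\sqrt\varepsilon$ of $\rho$ lies below $A/(1+\sqrt\varepsilon)$. The previous bound at this radius was $A/(1-\varepsilon)$.

Our main asymptotic result is Theorem 4. Let $\rho$ and $\sigma$ have finite relative entropy $D$ and relative entropy variance $V>0$. Then

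$$D_{\max}^{\sqrt\varepsilon,P}(\rho^{\otimes n}\|\sigma^{\otimes n})=nD-\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\frac{\chi}{2}\log n+O(1), \tag{5}$$

where $\Phi$ is the standard normal distribution function, $\chi=0$ if the states commute, and $\chi=1$ otherwise.

Section VII gives two consequences. Every non-commuting pair with finite relative entropy asymptotically saturates the upper bound in (2), up to a bounded term (Corollary 8). Also, the strong converse exponent for trace distance smoothing, given in [1] for commuting states, holds without commutativity (Corollary 9).

## III. Smooth divergences

All Hilbert spaces are finite-dimensional, logarithms are natural, and $\rho,\sigma$ are normalised states. We write $\|\cdot\|_p$ for the Schatten norms and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. For a subnormalised state $\rho'$, put

$$T(\rho,\rho')=\operatorname{Tr}(\rho-\rho')_+,\qquad F(\rho,\rho')=\big\|\sqrt\rho\sqrt{\rho'}\big\|_1^2,\qquad P=\sqrt{1-F}.$$

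For $\Delta\in\{T,P\}$, the divergences that we use are

$$\begin{aligned}
D_H^{1-\varepsilon}(\rho\|\sigma)&=-\log\min\{\operatorname{Tr}M\sigma:\ 0\le M\le\mathbb 1,\ \operatorname{Tr}M\rho\ge\varepsilon\},\\
D_{\max}^{\delta,\Delta,\le}(\rho\|\sigma)&=\log\inf\{\lambda:\ 0\le\rho'\le\lambda\sigma,\ \operatorname{Tr}\rho'\le1,\ \Delta(\rho,\rho')\le\delta\},\\
\widetilde D_{\max}^{\varepsilon}(\rho\|\sigma)&=\log\inf\{\lambda\ge0:\ \operatorname{Tr}(\rho-\lambda\sigma)_+\le\varepsilon\}.
\end{aligned}$$

The last is due to Datta and Leditzky [8]. Requiring $\operatorname{Tr}\rho'=1$ in the second defines $D_{\max}^{\delta,\Delta,=}$.

We need three results of [1], namely its Lemma 1, Theorem 4 and Theorem 5.

- **(F1)** $D_{\max}^{\delta,\Delta,=}=\max\{0,D_{\max}^{\delta,\Delta,\le}\}$.
- **(F2)** For $\varepsilon\in(0,1)$, $\;D_H^{1-\varepsilon}=\inf_{0<a<\varepsilon}\big[\widetilde D_{\max}^{a}-\log(\varepsilon-a)\big]$.
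- **(F3)** If $\rho\le A+Q$ with $A,Q\ge0$ and $\operatorname{Tr}Q\le a<1$, then some normalised state $\rho'\le A/(1-a)$ has $F(\rho,\rho')\ge1-a$.

## IV. An optimal Datta–Renner lemma in trace distance

The lemma of Datta and Renner [7] turns an approximate operator inequality into an exact one for a nearby state. We determine its best constant for the trace distance.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\delta\in[\sqrt\varepsilon,1)$. Suppose that $\rho\le A+Q$, where $A,Q\ge0$ and $\operatorname{Tr}Q\le\varepsilon$. Then there is a subnormalised state $\rho'$ with*

$$\rho'\le\frac{1-\delta}{1-\varepsilon}\,A,\qquad T(\rho,\rho')\le\delta .$$

*For each such $\varepsilon$ and $\delta$, the factor in front of $A$ is the smallest possible.*

The proofs in [1, 7] conjugate $\rho$ by a single operator. We instead split the hypothesis into inequalities between rank-one operators and smooth each of them separately. The splitting uses Douglas's factorisation lemma [14]: if $K^\dagger K\le B$, then $K=C\sqrt B$ for a contraction $C$.

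**Lemma 2.** *If $\rho\le A+Q$ with $A,Q\ge0$, then there are finitely many vectors $\psi_i,u_i,v_i$ such that*

$$\sum_i\psi_i\psi_i^\dagger=\rho,\qquad\sum_iu_iu_i^\dagger\le A,\qquad\sum_iv_iv_i^\dagger\le Q,\qquad\psi_i\psi_i^\dagger\le u_iu_i^\dagger+v_iv_i^\dagger .$$

**Proof.** With the inverse taken on the support, set

$$K_1=\sqrt A\,(A+Q)^{-1}\sqrt\rho,\qquad K_2=\sqrt Q\,(A+Q)^{-1}\sqrt\rho .$$

Then $\sqrt\rho=\sqrt AK_1+\sqrt QK_2$, and

$$K_1^\dagger K_1+K_2^\dagger K_2=\sqrt\rho\,(A+Q)^{-1}\sqrt\rho\le\mathbb 1.$$

Put $B=K_1^\dagger K_1$. There are contractions $C_1,C_2$ with $K_1=C_1\sqrt B$ and $K_2=C_2\sqrt{\mathbb 1-B}$. Choose an orthonormal basis with $Be_i=t_ie_i$, and define

$$\psi_i=\sqrt\rho\,e_i,\qquad u_i=\sqrt A\,C_1e_i,\qquad v_i=\sqrt Q\,C_2e_i .$$

The first three claims follow by summing over the basis. Moreover $\psi_i=\sqrt{t_i}\,u_i+\sqrt{1-t_i}\,v_i$, so the fourth is the Cauchy–Schwarz inequality. ∎

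**Proof of Theorem 1.** Put $r=\sqrt\varepsilon$, and consider first $\delta=r$. Take the vectors of Lemma 2, discard the indices with $\psi_i=0$, and define

$$m_i=\frac{r\|\psi_i\|^2+\|v_i\|^2}{1+r}>0.$$

Then $\sum_im_i\le(r+r^2)/(1+r)=r$. We will find operators $\rho_i'\ge0$ such that

$$\rho_i'\le\frac{u_iu_i^\dagger}{1+r},\qquad\operatorname{Tr}\rho_i'\le\frac{m_i}{r},\qquad\operatorname{Tr}(\psi_i\psi_i^\dagger-\rho_i')_+\le m_i. \tag{6}$$

Fix $i$ and drop it from the notation.

*Case 1: $\|u\|^2/(1+r)\le m/r$.* Take $\rho'=uu^\dagger/(1+r)$. The first two conditions in (6) are clear. The third holds because

$$\psi\psi^\dagger-\rho'\le\frac{r\,\psi\psi^\dagger+vv^\dagger}{1+r},$$

and the right-hand side is positive semidefinite with trace $m$.

*Case 2: $\|u\|^2/(1+r)>m/r$.* Let $\Pi$ project onto $u$, and take $\rho'=(m/r)\Pi$. Again the first two conditions are clear. Lemma 2 gives $\|(\mathbb 1-\Pi)\psi\|\le\|v\|$, and therefore

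$$\psi^\dagger(m\mathbb 1+\rho')^{-1}\psi=\frac{r\|\psi\|^2+\|(\mathbb 1-\Pi)\psi\|^2}{m(1+r)}\le1 .$$

This means that $\psi\psi^\dagger-\rho'\le m\mathbb 1$. The left-hand side has at most one positive eigenvalue, so the third condition holds.

Now let $\rho'=\sum_i\rho_i'$. By (6) and the subadditivity of $\operatorname{Tr}(\cdot)_+$,

$$\rho'\le\frac A{1+r}=\frac{1-r}{1-\varepsilon}A,\qquad\operatorname{Tr}\rho'\le1,\qquad T(\rho,\rho')\le r.$$

For $\delta>r$, multiply $\rho'$ by $\theta=(1-\delta)/(1-r)$. Convexity gives $T(\rho,\theta\rho')\le1-\theta+\theta r=\delta$, as required.

For optimality, take $A=(1-\varepsilon)\rho$ and $Q=\varepsilon\rho$. Any $\rho'\le cA$ with $T(\rho,\rho')\le\delta$ satisfies $1-\delta\le\operatorname{Tr}\rho'\le c(1-\varepsilon)$. ∎

## V. Optimal bounds between $D_{\max}^\delta$ and $D_H^{1-\varepsilon}$

For $\varepsilon\in(0,1)$ and $\delta\in[\sqrt\varepsilon,1)$, define

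$$\kappa_T=\varepsilon(1-\delta),\qquad
\kappa_P=\begin{cases}\varepsilon(1-\delta^2)&\text{if }\varepsilon\le\frac12,\\[4pt] \dfrac{1-\delta^2}{4(1-\varepsilon)}&\text{if }\varepsilon>\frac12.\end{cases}$$

**Theorem 3 (Optimal duality).** *Let $\varepsilon\in(0,1)$, $\delta\in[\sqrt\varepsilon,1)$ and $\Delta\in\{T,P\}$. All states $\rho,\sigma$ satisfy*

$$D_{\max}^{\delta,\Delta,\le}(\rho\|\sigma)+\log\frac1{\kappa_\Delta}\le D_H^{1-\varepsilon}(\rho\|\sigma). \tag{7}$$

*Moreover, a pair of real numbers $(h,d)$ equals $\big(D_H^{1-\varepsilon}(\rho\|\sigma),\,D_{\max}^{\delta,\Delta,=}(\rho\|\sigma)\big)$ for some states $\rho,\sigma$ if and only if*

$$h\ge\log\frac1\varepsilon,\qquad0\le d\le\max\{0,\ h+\log\kappa_\Delta\}. \tag{8}$$

Since $\kappa_\Delta<\varepsilon$, the theorem implies the lower bounds in (1) and (2). It also shows that they are strict at every positive finite value of $D_{\max}$. It improves the two quantum bounds of [1, Corollary 13] as well. The trace distance case needs Theorem 1. The purified case needs only (F3), applied before the optimisation in (F2).

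**Proof.** Define

$$c_T(a)=\frac{1-\delta}{1-a},\qquad c_P(a)=\frac{1-\delta^2}{(1-a)^2}.$$

We claim that, for $0<a<\varepsilon$,

$$D_{\max}^{\delta,\Delta,\le}\le\widetilde D_{\max}^a+\log c_\Delta(a). \tag{9}$$

Indeed, suppose that $Q=(\rho-\lambda\sigma)_+$ has trace at most $a$, and put $A=\lambda\sigma$. For $\Delta=T$, apply Theorem 1 with $a$ in place of $\varepsilon$. For $\Delta=P$, multiply the state in (F3) by $(1-\delta^2)/(1-a)\le1$. The result lies below $c_P(a)\lambda\sigma$ and has fidelity at least $1-\delta^2$ with $\rho$. Minimising over $\lambda$ proves (9).

The function $(\varepsilon-a)c_T(a)$ is decreasing, and the derivative of $(\varepsilon-a)c_P(a)$ has the sign of $2\varepsilon-1-a$. Hence

$$\max_{0\le a<\varepsilon}(\varepsilon-a)c_\Delta(a)=\kappa_\Delta,$$

with maximisers $a_T=0$ and $a_P=\max\{0,2\varepsilon-1\}$. By (9),

$$D_{\max}^{\delta,\Delta,\le}-\log\kappa_\Delta\le\widetilde D_{\max}^a-\log(\varepsilon-a),$$

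and (F2) gives (7). The necessity of (8) follows from (7), (F1) and the test $M=\varepsilon\mathbb 1$.

For sufficiency, fix $\beta=e^{-h}\le\varepsilon$ and put $a_*=(\varepsilon-\beta)/(1-\beta)<\varepsilon$. For $a\in[0,a_*]$, consider

$$\rho=\operatorname{diag}(a,1-a,0),\qquad\sigma=\operatorname{diag}(0,y,1-y),\qquad y=\frac{\beta(1-a)}{\varepsilon-a}.$$

Here $y$ increases with $a$ and equals $1$ at $a_*$. An optimal test is $\operatorname{diag}\big(1,\frac{\varepsilon-a}{1-a},0\big)$, so $D_H^{1-\varepsilon}=h$ throughout the family.

If $0\le\rho'\le\lambda\sigma$, then the first row and column of $\rho'$ vanish, and $x=\rho'_{22}\le\lambda y$. Thus

$$T(\rho,\rho')\ge1-x,\qquad F(\rho,\rho')=(1-a)x.$$

The least feasible $x$ is therefore $1-\delta$ for $T$ and $(1-\delta^2)/(1-a)$ for $P$. Both are attained by $\rho'=\operatorname{diag}(0,x,0)$, and so

$$D_{\max}^{\delta,\Delta,\le}(\rho\|\sigma)=\log\frac xy=h+\log\big[(\varepsilon-a)c_\Delta(a)\big]. \tag{10}$$

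At $a=a_*$ this is non-positive, which realises $d=0$ by (F1).

Suppose now that $h+\log\kappa_\Delta>0$. Then $a_\Delta\le a_*$. This is obvious if $a_\Delta=0$. Otherwise $\beta<\kappa_P\le\frac14$, and $y=2\beta<1$ at $a=2\varepsilon-1$. By continuity, (10) takes every value in $[0,h+\log\kappa_\Delta]$. ∎

The condition $\delta\ge\sqrt\varepsilon$ cannot be relaxed, as observed in [1]. Two pure states whose trace distance lies strictly between $\delta$ and $\sqrt\varepsilon$ have $D_{\max}^{\delta,\Delta,=}=\infty$ and $D_H^{1-\varepsilon}<\infty$.

The improvement is largest when the type I error $\eta=1-\varepsilon$ is small. Combining (7) with the upper bound in (1) gives, for $0<\eta<\frac12$,

$$D_{\max}^{1-\eta/2,\,T,\le}+\log\frac2\eta\ \le\ D_H^{\eta}\ \le\ D_{\max}^{1-2\eta,\,T,\le}+\log\frac1\eta .$$

The term $\log\frac1\eta$ now appears on both sides. In the lower bound of (1), the correction tends to zero with $\eta$.

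## VI. Third-order asymptotics in purified distance

In this section $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, so we may restrict the space and assume $\sigma>0$. All functions of $\rho$, including its logarithm and complex powers, are set to zero on its kernel. Define

$$D=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad N=\log\rho-\log\sigma-D\mathbb 1,\qquad V=\operatorname{Tr}\rho N^2 .$$

If $V=0$, then $N\sqrt\rho=0=\sqrt\rho N$, which forces $[\rho,\sigma]=0$. Non-commuting states therefore have $V>0$. We abbreviate

$$\rho_n=\rho^{\otimes n},\qquad\sigma_n=\sigma^{\otimes n},\qquad x_n(\varepsilon)=nD-\sqrt{nV}\,\Phi^{-1}(\varepsilon).$$

**Theorem 4.** *Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V>0$. As $n\to\infty$,*

$$D_{\max}^{\sqrt\varepsilon,P,=}(\rho_n\|\sigma_n)=\begin{cases}x_n(\varepsilon)+O(1)&\text{if }[\rho,\sigma]=0,\\[2pt] x_n(\varepsilon)-\frac12\log n+O(1)&\text{if }[\rho,\sigma]\ne0.\end{cases}$$

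*The remainder depends on $\rho$ and $\sigma$, and is uniform for $\varepsilon$ in compact subsets of $(0,1)$. The same expansion holds for subnormalised smoothing.*

The expansion with remainder $O(\log n)$ is due to Tomamichel and Hayashi [5]. The commuting case is a classical calculation, which we include for comparison; see [15] for related classical expansions. The main work is the upper bound for non-commuting states.

### A. Preliminary estimates

Let $E_r$ and $G_s$ be the eigenprojectors of $\rho_n$ and $\sigma_n$ for the non-zero eigenvalues $r$ and $s$. Following Nussbaum and Szkoła [16], draw $(r,s)$ with probability $r\operatorname{Tr}E_rG_s$ and put $L_n=\log(r/s)$. This variable is distributed as a sum of $n$ independent copies of $L_1$, which has finite range, mean $D$ and variance $V$. By the Berry–Esseen theorem,

$$\sup_x\left|\Pr[L_n>x]-\Phi\!\left(\frac{nD-x}{\sqrt{nV}}\right)\right|=O(n^{-1/2}).$$

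We use two standard consequences. First, for every $c>0$ there is $c'>0$ such that, for all large $n$ and all $\varepsilon$ in a given compact subset of $(0,1)$,

$$\Pr[L_n>x_n(\varepsilon)+c']\le\varepsilon-\frac c{\sqrt n},\qquad\Pr[L_n>x_n(\varepsilon)-c']\ge\varepsilon+\frac c{\sqrt n}. \tag{11}$$

Second, every unit interval has probability $O(n^{-1/2})$. Summing a geometric series, as in [17, Lemma 47], gives a constant $C$ such that, for all $x$ and $n$,

$$\mathbb E\big[e^{-\theta L_n};\,L_n>x\big]\le\frac{Ce^{-\theta x}}{\sqrt n},\qquad\theta\in\{\tfrac12,1\}. \tag{12}$$

Next we recast smoothing as the approximation of $\sqrt\rho$ in Hilbert–Schmidt norm. Call an operator $W$ a *component* of $\sqrt\rho$ if $\langle W,\sqrt\rho\rangle=\|W\|_2^2$.

**Lemma 5.** *Let $\varepsilon\in(0,1)$, and let $W$ be a component of $\sqrt\rho$.*

*(a) If $\|W\|_2^2\ge1-\varepsilon$ and $WW^\dagger\le\lambda\sigma$, then $D_{\max}^{\sqrt\varepsilon,P,=}(\rho\|\sigma)\le\log\frac{\lambda}{1-\varepsilon}$.*

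*(b) If $\log\lambda=D_{\max}^{\sqrt\varepsilon,P,=}(\rho\|\sigma)$, then $\|W\|_2^2\le\varepsilon+2\sqrt\lambda\,\|\sqrt\sigma\,W\|_1$.*

**Proof.** (a) The state $\rho'=WW^\dagger/\|W\|_2^2$ lies below $\lambda\sigma/(1-\varepsilon)$, and

$$F(\rho,\rho')=\frac{\|\sqrt\rho\,W\|_1^2}{\|W\|_2^2}\ge\frac{|\langle W,\sqrt\rho\rangle|^2}{\|W\|_2^2}=\|W\|_2^2 .$$

(b) Let $\rho'\le\lambda\sigma$ be an optimal state, and put $f=F(\rho,\rho')\ge1-\varepsilon$. Choose a unitary $U$ with $\langle\sqrt\rho,\sqrt{\rho'}U\rangle=\sqrt f$, and set $X=\sqrt f\sqrt{\rho'}U$. Then

$$\varepsilon\ge1-f=\|\sqrt\rho-X\|_2^2\ge2\operatorname{Re}\langle W,\sqrt\rho-X\rangle-\|W\|_2^2=\|W\|_2^2-2\operatorname{Re}\langle W,X\rangle .$$

Since $XX^\dagger\le\lambda\sigma$, we have $X=\sqrt{\lambda\sigma}\,K$ for a contraction $K$. Hence $|\langle W,X\rangle|\le\sqrt\lambda\,\|\sqrt\sigma\,W\|_1$. ∎

### B. A fourth-moment bound

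Non-commutativity enters through the function

$$\varphi(u,v,t)=\operatorname{Tr}\Big[\rho^{\frac12-i(t+u+v)}\,\sigma^{iu}\,\rho^{\frac12+it}\,\sigma^{iv}\Big],\qquad u,v,t\in\mathbb R.$$

For commuting states it depends on $u+v$ alone. For all other states it decays in both directions of the $(u,v)$ plane.

**Lemma 6.** *If $[\rho,\sigma]\ne0$, there are $\tau\in(0,1]$ and $c_0>0$ such that $|\varphi(u,v,t)|\le e^{-c_0(u^2+v^2)}$ whenever $|u|,|v|,|t|\le\tau$.*

**Proof.** Put $z=\frac12+it$ and

$$\xi=\rho^{z+i(u+v)},\qquad\zeta=e^{i(u+v)D}\sigma^{iu}\rho^z\sigma^{iv}.$$

These are Hilbert–Schmidt unit vectors with $|\langle\xi,\zeta\rangle|=|\varphi|$. Therefore

$$1-|\varphi|^2=\|\xi-\zeta\|_2^2-|\langle\xi,\xi-\zeta\rangle|^2 .$$

Taylor expansion in $(u,v)$ gives, uniformly in $t$,

$$\xi-\zeta=i\big(uN\rho^z+v\rho^zN\big)+O(u^2+v^2).$$

The linear term is orthogonal to $\rho^z$, because $\operatorname{Tr}\rho N=0$. Thus $\langle\xi,\xi-\zeta\rangle=O(u^2+v^2)$, and

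$$1-|\varphi|^2=\|uN\rho^z+v\rho^zN\|_2^2+O\big((u^2+v^2)^{3/2}\big). \tag{13}$$

At $t=0$ the quadratic form in (13) is $V(u^2+v^2)+2V'uv$, where $V'=\operatorname{Tr}N\sqrt\rho N\sqrt\rho\ge0$. Its smaller eigenvalue is

$$V-V'=\tfrac12\big\|[N,\sqrt\rho]\big\|_2^2=\tfrac12\big\|[\log\sigma,\sqrt\rho]\big\|_2^2>0,$$

the Wigner–Yanase skew information [18] of $\log\sigma$. By continuity, the form is uniformly positive definite for small $|t|$. For suitable $\tau$ and $c_0$, (13) then gives $|\varphi|^2\le1-2c_0(u^2+v^2)$, which implies the claim. ∎

We now group eigenvalues on a logarithmic scale, a device also used in [5]. For integers $j$ and $k$, let $\Pi_j$ be the spectral projector of $\rho_n$ for $[e^j,e^{j+1})$, and let $\Gamma_k$ be that of $\sigma_n$ for $[e^k,e^{k+1})$. The blocks

$$R_{j,l}=\Gamma_{j-l}\sqrt{\rho_n}\,\Pi_j,\qquad j,l\in\mathbb Z,$$

are mutually orthogonal in the Hilbert–Schmidt inner product, and they sum to $\sqrt{\rho_n}$.

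**Lemma 7.** *If $[\rho,\sigma]\ne0$, there is a constant $C_0$ such that, for all $n\ge1$ and $l\in\mathbb Z$,*

$$\sum_je^{-j}\|R_{j,l}\|_4^4\le\frac{C_0}n .$$

**Proof.** Take $\tau$ from Lemma 6. Choose a smooth function $g$, supported in $[-\tau,\tau]$, such that

$$w(y)=\int g(t)e^{ity}\,dt$$

is non-negative on $\mathbb R$ and at least $1$ on $[-1,1]$. A large multiple of $g_0*g_0$ will do, where $g_0\ge0$ is a non-zero even bump function supported in $[-\tau/2,\tau/2]$. Define

$$A_x=\sqrt{\rho_n}\,w(\log\rho_n-x),\qquad B_x=w(\log\sigma_n-x+l).$$

For $A,B\ge0$, let $J(A,B)=\operatorname{Tr}[(AB)^2]=\|\sqrt BA\sqrt B\|_2^2$. This function is symmetric and is non-decreasing in each argument. For $x\in[j,j+1]$ we have $e^{-j/2}\rho_n\Pi_j\le e^{1/2}A_x$ and $\Gamma_{j-l}\le B_x$. Consequently,

$$e^{-j}\|R_{j,l}\|_4^4=J\big(e^{-j/2}\rho_n\Pi_j,\ \Gamma_{j-l}\big)\le e\,J(A_x,B_x).$$

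It therefore suffices to bound $\int_{\mathbb R}J(A_x,B_x)\,dx$. Insert the representations

$$A_x=\int g(t)e^{-itx}\rho_n^{\frac12+it}\,dt,\qquad B_x=\int g(u)e^{-iu(x-l)}\sigma_n^{iu}\,du .$$

By Fourier inversion, integrating over $x$ restricts the four frequencies to have sum zero. The trace factorises over the $n$ copies, so

$$\int J(A_x,B_x)\,dx=2\pi\iiint g(-t-u-v)\,g(u)\,g(t)\,g(v)\,e^{il(u+v)}\,\varphi(u,v,t)^n\,du\,dv\,dt .$$

By Lemma 6, this is at most

$$4\pi\tau\,(\sup|g|)^4\iint e^{-nc_0(u^2+v^2)}\,du\,dv=\frac{4\pi^2\tau\,(\sup|g|)^4}{c_0\,n},$$

which does not depend on $l$. ∎

### C. Proof of Theorem 4

The operators $G_sE_r$ are mutually orthogonal, and $\sqrt{\rho_n}=\sum_{r,s}\sqrt r\,G_sE_r$. For $x\in\mathbb R$, put

$$Z_x=\sum_{r>e^xs}G_sE_r,\qquad W_x=Z_x\sqrt{\rho_n}.$$

The truncation $Z_x$ is the one underlying Li's test [11]. The operator $W_x$ is a component of $\sqrt{\rho_n}$, with $\|W_x\|_2^2=\Pr[L_n>x]$.

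*Lower bounds.* Write $\log\lambda=D_{\max}^{\sqrt\varepsilon,P,=}(\rho_n\|\sigma_n)$. Use (11) with $c=2$, and set $x=x_n(\varepsilon)-c'$. Lemma 5(b) gives

$$\lambda\,\|\sqrt{\sigma_n}\,W_x\|_1^2\ge\frac1n. \tag{14}$$

By Hölder's inequality, $\|\sqrt{\rho_n}\|_2=1$ and (12),

$$\|\sqrt{\sigma_n}\,W_x\|_1^2\le\|\sqrt{\sigma_n}\,Z_x\|_2^2=\mathbb E\big[e^{-L_n};L_n>x\big]\le\frac{Ce^{-x}}{\sqrt n}.$$

Hence $\log\lambda\ge x_n(\varepsilon)-\frac12\log n-O(1)$.

If the states commute, then $\sqrt{\sigma_n}\,W_x\ge0$. Its trace is $\mathbb E[e^{-L_n/2};L_n>x]\le Ce^{-x/2}/\sqrt n$. In this case (14) gives $\log\lambda\ge x_n(\varepsilon)-O(1)$.

*Upper bound for commuting states.* Take $x=x_n(\varepsilon)+c'$ as in (11). The component $W=\sqrt{\rho_n}-W_x$ satisfies $\|W\|_2^2\ge1-\varepsilon$ and $WW^\dagger\le e^x\sigma_n$. Lemma 5(a) gives the claim.

*Upper bound for non-commuting states.* Use (11) with $c=3C_0$, and set

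$$b=\lceil x_n(\varepsilon)+c'\rceil,\qquad\theta_l=\frac{e^{(b-l)/2}}{\sqrt n}\quad(l\le b).$$

In a singular value decomposition of $R_{j,l}$, delete the terms whose squared singular value exceeds $\theta_le^j$. Call the result $X_{j,l}$. Then $X_{j,l}=\Gamma_{j-l}X_{j,l}\Pi_j$, and

$$\langle X_{j,l},R_{j,l}\rangle=\|X_{j,l}\|_2^2,\qquad\|R_{j,l}\|_2^2-\|X_{j,l}\|_2^2\le\frac{\|R_{j,l}\|_4^4}{\theta_le^j}.$$

By orthogonality of the blocks, $W=\sum_{l\le b}\sum_jX_{j,l}$ is a component of $\sqrt{\rho_n}$.

We first bound the weight that was removed. The number $\|R_{j,l}\|_2^2$ is the probability that $\lfloor\log r\rfloor=j$ and $\lfloor\log s\rfloor=j-l$. For $l\ge b+1$ this event implies $L_n>b$. Lemma 7 and (11) therefore give

$$1-\|W\|_2^2\le\Pr[L_n>b]+\sum_{l\le b}\frac{C_0}{n\theta_l}\le\Pr[L_n>b]+\frac{3C_0}{\sqrt n}\le\varepsilon .$$

We next compare $WW^\dagger$ with $\sigma_n$. For fixed $l$, the operators $\sigma_n^{-1/2}X_{j,l}$ have mutually orthogonal supports and mutually orthogonal ranges. Each has operator norm at most $e^{-(j-l)/2}\sqrt{\theta_le^j}=\sqrt{\theta_le^l}$, and so does their sum over $j$. Thus

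$$\big\|\sigma_n^{-1/2}W\big\|_\infty\le\sum_{l\le b}\sqrt{\theta_le^l}=\frac{e^{b/2}}{n^{1/4}}\sum_{k\ge0}e^{-k/4}\le\frac{5e^{b/2}}{n^{1/4}} .$$

Equivalently, $WW^\dagger\le25\,e^bn^{-1/2}\sigma_n$. Lemma 5(a) yields

$$D_{\max}^{\sqrt\varepsilon,P,=}(\rho_n\|\sigma_n)\le b-\tfrac12\log n+\log\frac{25}{1-\varepsilon},$$

which matches the lower bound up to $O(1)$.

All constants are uniform for $\varepsilon$ in a compact set. Finally, $V>0$ implies $\rho\ne\sigma$ and hence $D>0$. The normalised quantity is then positive for large $n$, and by (F1) it equals the subnormalised one. ∎

## VII. Consequences

### A. The gap in the duality on many copies

Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$ and $V>0$, and fix $\varepsilon\in(0,1)$. By [13, Theorem 2.1], whose converse part is due to Cheng and Liu [12, Proposition 6.7],

$$D_H^{1-\varepsilon}(\rho_n\|\sigma_n)=x_n(\varepsilon)+\tfrac12\log n+O(1). \tag{15}$$

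**Corollary 8.** *Under these assumptions,*

$$D_H^{1-\varepsilon}(\rho_n\|\sigma_n)-D_{\max}^{\sqrt\varepsilon,P,=}(\rho_n\|\sigma_n)=\begin{cases}\frac12\log n+O(1)&\text{if }[\rho,\sigma]=0,\\[2pt] \log n+O(1)&\text{if }[\rho,\sigma]\ne0.\end{cases}$$

*In the second case, the upper bound in (2) with $\mu=n^{-1/2}$ is an equality up to $O(1)$.*

In [1], that upper bound was shown to be attained by suitably chosen pure states. The corollary shows that its exponent $2$ is needed on the tensor powers of every non-commuting pair with finite relative entropy.

**Proof.** The first claim follows by subtracting Theorem 4 from (15). For the second, note that $x_n(\varepsilon-n^{-1/2})=x_n(\varepsilon)+O(1)$ and that $F_2(1-\varepsilon,\varepsilon-n^{-1/2})\to4\varepsilon(1-\varepsilon)$. By the uniformity in Theorem 4, the right-hand side of (2) equals $x_n(\varepsilon)-\frac12\log n+\log n+O(1)$. This agrees with (15). ∎

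### B. The strong converse regime in trace distance

For $\lambda\ge1$, let $\delta_\lambda(\rho\|\sigma)$ be the least trace distance from $\rho$ to a normalised state below $\lambda\sigma$. Put $H_\lambda(\rho\|\sigma)=\operatorname{Tr}(\rho-\lambda\sigma)_+$, and let $D_\alpha=\frac1{\alpha-1}\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ be the Petz–Rényi divergence.

**Corollary 9.** *For all states and all $\lambda\ge1$, we have $H_\lambda\le\delta_\lambda\le\sqrt{H_\lambda}$. In particular,*

$$\tfrac12(1-H_\lambda)\le1-\delta_\lambda\le1-H_\lambda. \tag{16}$$

*Consequently, for non-orthogonal states and $R>0$,*

$$\lim_{n\to\infty}-\frac1n\log\big(1-\delta_{e^{nR}}(\rho^{\otimes n}\|\sigma^{\otimes n})\big)=\sup_{0<\alpha<1}(1-\alpha)\big(D_\alpha(\rho\|\sigma)-R\big). \tag{17}$$

For commuting states, (17) appears in [1, 19]. The exponent for purified distance, which differs in general, was found by Li and Yao [20]. Trace distance exponents for related covering problems are studied in [21].

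**Proof.** If $\rho'\le\lambda\sigma$, then $\rho-\lambda\sigma\le\rho-\rho'$. This gives $H_\lambda\le\delta_\lambda$.

The other bound is trivial when $H_\lambda\in\{0,1\}$. Otherwise, Theorem 1 supplies a subnormalised state $\rho'\le\lambda\sigma$ with $T(\rho,\rho')\le\sqrt{H_\lambda}$. Some convex combination of $\rho'$ and $\lambda\sigma$ has trace one. It lies between these two operators, so it is feasible and is no farther from $\rho$ than $\rho'$ is.

Since $1-\sqrt x\ge\frac12(1-x)$ on $[0,1]$, we obtain (16). Finally, [1, Corollary 16] states (17) with $H$ in place of $\delta$, and the factor $\frac12$ in (16) does not affect the limit. ∎
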